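# Dynamic Programming at the Monte Carlo Rate by Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of solving a continuous-state discounted MDP depends on the accuracy $\varepsilon$ and the horizon $H=1/(1-\gamma)$. For finitely many actions and a bounded Lipschitz transition density, Rust (1997) gave a randomized algorithm whose cost is polynomial in the dimension and of order $H^9\varepsilon^{-4}$. We show that the complexity is $H^3\varepsilon^{-2}$ up to logarithmic factors, and $H^4\varepsilon^{-2}$ if the density may integrate to less than one. The upper bounds count all arithmetic, while the lower bounds count only evaluations of the density. The algorithm is a multilevel form of the operator splitting of Rakhsha et al. (2022). Splitting also closes the factor-$H$ gap that Chow and Tsitsiklis (1989, 1991) left in the deterministic complexity.

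## 1 Introduction

Take a discounted MDP on $[0,1]^d$ whose reward and transition density can be evaluated pointwise. Deterministic algorithms need time exponential in $d$ to approximate its optimal value function (Chow and Tsitsiklis, 1989). Rust (1997) avoided this by replacing the state space with a random mesh. The mesh needs about $\varepsilon^{-2}$ points, and every point interacts with every other, so the cost is about $\varepsilon^{-4}$. A single integral costs only $\varepsilon^{-2}$. Is solving the Bellman equation harder than computing one integral?

We show that it is not, up to logarithmic factors (Section 4). To our knowledge, $\varepsilon^{-4}$ was the best known rate for this class with an exponent independent of the dimension and the discount factor.

The starting point is Operator Splitting Value Iteration (OS-VI), due to Rakhsha, Wang, Ghavamzadeh and Farahmand (2022). OS-VI propagates values over the horizon with a cheap, inaccurate model, and uses the accurate model only to correct the reward (Section 2). In our problem no cheap model is given, so we build one from small random meshes (Section 3).

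Two new facts make the analysis sharp. First, the iterates have small metric entropy, so logarithmically many sets of meshes can be reused for arbitrarily many sweeps. Second, along an optimal trajectory, the expected discounted *total variation* of the value is nearly linear in $H$.

## 2 From random meshes to operator splitting

### 2.1 The problem and the random mesh

Let $\mathcal X=[0,1]^d$, let $\mathcal A$ be finite, and let $\gamma\in[1/2,1)$. The reward $r$ takes values in $[0,1]$, and all data are measurable. For a known integer $K\ge1$, the transition density satisfies
$$0\le p(y|x,a)\le K,\qquad |p(y|x,a)-p(y|x',a)|\le K\|x-x'\|_\infty .$$
The problem is *stochastic* if $\int p(y|x,a)\,dy=1$ for all $(x,a)$, and *substochastic* if the integral is only known to be at most $1$. Write $(Pf)(x,a)=\int p(y|x,a)f(y)\,dy$. The optimal value function solves $V^*=\max_a[r+\gamma PV^*]$ and takes values in $[0,H]$.

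An evaluation of $r$ or $p$, a uniform random number, an arithmetic operation and a comparison each cost one unit. The notation $\tilde O$ hides a polynomial, of absolute degree, in $d$, $|\mathcal A|$, $K$ and $\log(H/(\varepsilon\delta))$. Here $\delta\le1/2$ is the failure probability.

A *mesh* consists of independent uniform points $y_1,\dots,y_n$. It defines the approximate model
$$(\hat Pf)(x,a)=\frac1n\sum_{q=1}^n p(y_q|x,a)f(y_q).$$
Once the numbers $f(y_q)$ are stored, $\hat Pf$ can be evaluated anywhere at cost $O(n)$. As in Rust's work, the output will be a stored formula built from such sums.

### 2.2 Operator splitting

Given $V$ and an approximate kernel $\hat P$, let $S^*V$ be the optimal value function for the kernel $\hat P$ and the reward $r+\gamma(P-\hat P)V$. OS-VI iterates $S^*$.

The function $V^*$ solves the auxiliary Bellman equation when $V=V^*$, and optimal values are $H$-Lipschitz in the reward. For substochastic $\hat P$, this gives the bound of Rakhsha et al. (2022):
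$$\|S^*V-V^*\|_\infty\le H\,\|P-\hat P\|_\infty\|V-V^*\|_\infty. \tag{2.1}$$
Value iteration in the auxiliary problem reads
$$U\leftarrow\max_a\big[r+\gamma PV+\gamma\hat P(U-V)\big]. \tag{2.2}$$
The expensive term $PV$ is computed once. Only the cheap term changes from sweep to sweep.

## 3 Multilevel operator splitting algorithm

### 3.1 Ladders and lower estimates

Evaluating a value function accurately at every mesh point would already cost $\varepsilon^{-4}$. We therefore keep it at several accuracies. A *ladder* is a sequence of functions
$$0=U^0\le U^1\le\dots\le U^L\le H.$$
Rung $l$ will cost $\tilde O(4^l)$ to evaluate. Differences of cheap rungs are integrated on large meshes, and differences of expensive rungs on small ones.

Every rung will be a lower bound on $V^*$. A lower bound based on $4^l$ samples must allow for an unseen loss of about
$$g_l=H4^{-l}.$$
To keep this allowance from inflating the variance, we round towards a *centre* $v\in[0,H]$. Let
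$$\phi_l^v(u)=\max\{u,\min\{v,u+g_l\}\}$$
be the point of $[u,u+g_l]$ nearest to $v$. For centres $v_1,\dots,v_M$, define the increments
$$\Delta^{jl}=\phi_l^{v_j}(U^l)-\phi_{l-1}^{v_j}(U^{l-1}).$$
They satisfy
$$-g_{l-1}\le\Delta^{jl}\le H,\qquad v_j+\sum_{l=1}^L\Delta^{jl}=\phi^{v_j}_L(U^L). \tag{3.1}$$

To build rung $i$ of the next ladder, we integrate the level-$l$ increments on a mesh $\hat P_{il}$ of size $\Lambda N_{il}$, where $N_{il}=4^{\max(i-l,0)}$. Put $\psi(u)=u/(1+u)$ and $\eta=(1000L)^{-2}$. For $-g_{l-1}\le f\le H$, the *lower estimate* of $Pf$ is
$$\underline P_{il}f=\max_\lambda\ \frac1\lambda\Big(\hat P_{il}\,\psi(\lambda f)-\frac{\eta}{N_{il}}\Big). \tag{3.2}$$
The maximum is pointwise. It ranges over those $\lambda\in\{2^{-q}/(2g_{l-1}):q=0,1,\dots\}$ with $\lambda\ge H^{-1}\sqrt{\eta/(2N_{il})}$. There are $O(L)$ such values.

### 3.2 The algorithm

In the stochastic case, draw $M=\lceil4K\ln(8K/\delta)\rceil$ independent uniform *landmarks* $u_1,\dots,u_M$, and set
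$$\Theta=\min\{H^2,\ 24MH\ln(1+H)\}.$$
In the substochastic case, set $M=1$ and $\Theta=H^2$, and keep the single centre at $0$. In both cases $H\le\Theta\le H^2$ and $Pv_j=v_j$. Define
$$\varepsilon_k=\sqrt\Theta\,2^{-k}+g_k.$$
The parameters $J,\Lambda=\tilde O(1)$ are fixed in Lemma 7.

**Algorithm 1.** Start with $V^0=0$ and all centres equal to $0$. Run the following stage for $k=0,1,\dots$.

1. Set $L=k+\lceil\log_2(1024H)\rceil$ and $T=\lceil2H\ln(512\cdot4^k)\rceil$.
2. Draw a mesh $\hat P_{il}$ for every $1\le l\le k<i\le L$. Also draw $J$ *banks*, each containing a mesh $\hat P_{il}$ for every $k<i,l\le L$. All meshes are independent.
3. Keep $U_t^l=V^l$ for $l\le k$ and all $t$. Initialize $U_0^l=V^k$ for $l>k$.
4. For $t=0,\dots,T$, use bank $t\bmod J$ and the increments $\Delta_t^{jl}$ of $U_t$ to define, for $i=k+1,\dots,L$,
$$Q^i=r-g_L+\gamma\max_j\Big\{v_j+\sum_{l\le k}\underline P_{il}\Delta_t^{jl}+\sum_{l>k}\underline P_{il}\Delta_t^{jl}\Big\}, \tag{3.3}$$
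$$U_{t+1}^i=\max\big\{U_{t+1}^{i-1},\ \min\{H,\max_aQ^i\}\big\}.$$
5. Set $V^{k+1}=U_{T+1}^{k+1}$ and $\hat V=U_{T+1}^L$. In the stochastic case, reset $v_j=\hat V(u_j)$. If $\varepsilon_{k+1}\le\varepsilon$, return $\hat V$.

Equation (3.3) is the splitting (2.2). Up to rounding, the centre and the first sum estimate $PV^k$. They do not depend on $t$ and are tabulated once per stage. The second sum is the cheap model applied to $U_t^L-V^k$. It costs $\tilde O(H^2)$ per sweep, however small $\varepsilon$ is.

**Remark.** Several ingredients have earlier sources. Coarse-model correction for linear integral equations goes back to Brakhage (1960) and Atkinson (1973). Multilevel sampling is due to Heinrich (1998) and Giles (2008). Estimate (3.2) is of the type introduced by Catoni (2012), and Sidford et al. (2018) used underestimates in value iteration. Appendix D gives further comparisons.

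## 4 Complexity analysis

### 4.1 Randomized algorithms

**Theorem 1.** *Let $0<\varepsilon\le1$. With probability at least $1-\delta$, Algorithm 1 returns a function satisfying*
$$V^*(x)-\varepsilon\le\hat V(x)\le V^*(x)\qquad\text{for every }x\in\mathcal X.$$
*Its total cost is $\tilde O(H^3\varepsilon^{-2})$ for stochastic problems and $\tilde O(H^4\varepsilon^{-2})$ for substochastic problems. The same bounds cover an evaluation of $\hat V$.*

**Theorem 2.** *Let $d\ge2$, $K\ge18$ and $\varepsilon\le1/36$. An algorithm that estimates $V^*(0)$ within $\varepsilon$, with probability at least $3/4$ on every stochastic problem, needs $\Omega(H^3\varepsilon^{-2})$ density evaluations in the worst case. For substochastic problems it needs $\Omega(H^4\varepsilon^{-2})$. Both bounds hold with a single action.*

Thus both exponents are optimal in both classes. Rust measured the expected supremum error, and taking $\delta=\varepsilon/H$ bounds that error by $2\varepsilon$. The algorithm also yields an $\varepsilon$-optimal history-dependent policy (Appendix B.5).

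We have not optimized the hidden factors. The powers of $K$ and of the logarithm are large.

### 4.2 Deterministic algorithms

Now let $\mathcal A=[0,1]^{d_A}$. Assume that $r$ and the substochastic density $p$ are $K$-Lipschitz in all variables, in the supremum norm. Treat $d$, $d_A$ and $K$ as constants, and put $D=2d+d_A$.

For sufficiently large $K$, Chow and Tsitsiklis (1989) proved that deterministic algorithms need $\Omega((H^2/\varepsilon)^D)$ queries to approximate $V^*$ uniformly, as $\varepsilon\to0$ and $\gamma\to1$. Their 1991 multigrid algorithm costs $O(H(H^2/\varepsilon)^D)$. Their matching bounds required an additional mixing assumption. The next result removes the extra factor in the general case.

**Theorem 3.** *In this setting, for $0<\varepsilon\le1$, a deterministic algorithm computes a piecewise constant $\hat V$ with $\|\hat V-V^*\|_\infty\le\varepsilon$ at total cost $O((H^2/\varepsilon)^D)$.*

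## 5 Conclusion

Operator splitting separates the cost of accuracy from the cost of a long horizon. This gives the optimal dependence on both in the two classical models of continuous-state dynamic programming, up to logarithms in the randomized model. The sharp dependence on $K$ remains open. It matters because a density bound that stays small as $d$ grows is restrictive (Bray, 2022). We make no claim about practical performance.

## A List of appendices

- Appendix B proves Theorem 1.
- Appendix C proves Theorems 2 and 3.
- Appendix D discusses related work.

## B Proofs for multilevel operator splitting

### B.1 Basic properties of the optimal value function

Let $r^*$ and $P^*$ be the reward and kernel of an optimal policy $\pi^*$, and put $R=(\mathrm{Id}-\gamma P^*)^{-1}$. Set $c_j=V^*(u_j)$ in the stochastic case, and $c_1=0$ otherwise. Define
$$m(x)=\min_j\big(P^*|V^*-c_j|\big)(x).$$

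**Lemma 4.** *With probability at least $1-\delta/2$ over the landmarks, $Rm\le\Theta$.*

**Proof.** We always have $m\le H$, and hence $Rm\le H^2$. It remains to prove the other bound in the stochastic case.

Represent each $c_j$ as the quantile function of $V^*$, under Lebesgue measure, applied to a uniform number. With probability at least $1-4Ke^{-M/(4K)}\ge1-\delta/2$, these numbers hit all $4K$ equal subintervals of $[0,1]$. Then every interval whose preimage under $V^*$ has measure at least $1/(2K)$ contains some $c_j$.

Fix $x$ and let $Y\sim P^*(\cdot|x)$. The closed interquartile interval of $V^*(Y)$ has probability at least $1/2$. Since $p\le K$, it contains some $c_j$. Thus $Z=V^*(Y)-c_j$ satisfies
$$\Pr(Z\le0)\ge\tfrac14,\qquad\Pr(Z\ge0)\ge\tfrac14.$$

Let $\varphi(u)=(1+|u|)\ln(1+|u|)-|u|$. This function is even and convex, and $\varphi(u)\ge|u|-3/4$. By symmetry, assume $\bar Z=\mathbb EZ\ge0$. The variable
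$$\varphi(Z)-\varphi(\bar Z)-\varphi'(\bar Z)(Z-\bar Z)$$
is nonnegative. On $\{Z\le0\}$ it is at least
$$\varphi(Z)+\bar Z-\ln(1+\bar Z)\ge|Z|+\bar Z/2-1.$$
Its expectation, the Jensen gap $G_j(x)=\mathbb E\varphi(Z)-\varphi(\bar Z)$, is therefore at least $\mathbb EZ_-+\bar Z/8-1$. We have $\mathbb E|Z|=2\mathbb EZ_-+\bar Z$, and the gaps for the other centres are nonnegative. Hence
$$m\le8+8\sum_jG_j.$$

Put $F_j=\varphi(V^*-c_j)$. On $[-H,H]$ the function $\varphi$ is $\ln(1+H)$-Lipschitz, so $0\le F_j\le H\ln(1+H)$. The Bellman equation gives $|P^*V^*-V^*|\le1$, so
$$G_j\le P^*F_j-F_j+\ln(1+H).$$
Also,
$$R(P^*F_j-F_j)=-F_j+(1-\gamma)RP^*F_j\le H\ln(1+H).$$
Summing gives $Rm\le8H+16MH\ln(1+H)\le24MH\ln(1+H)$. ∎

From now on assume $Rm\le\Theta$. Let $s\ge0$ be the bounded solution of
$$s^2=\Theta+Hm+\tfrac\gamma2P^*s^2.$$
This function appears only in the analysis. Since $\gamma RP^*\le R$, we have $Rs^2\le2H\Theta+\frac12Rs^2$, so $Rs^2\le4H\Theta$. The defining equation, the bound $\gamma\ge1/2$ and Cauchy–Schwarz now give
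$$\sqrt\Theta\le s\le2H,\qquad P^*s^2+Hm\le4s^2,\qquad Rs\le2H\sqrt\Theta. \tag{B.1}$$

### B.2 Accuracy of the lower estimates

Call $F:\mathcal X\to[-1,1]$ *well integrated* by $\hat P_{il}$ if
$$|\hat P_{il}F-PF|\le\tfrac12P(F^2)+\eta/N_{il}\qquad\text{at every }(x,a). \tag{B.2}$$

**Lemma 5.** *Let $N=N_{il}$ and $-g_{l-1}\le\tilde f\le f\le H$. Suppose $\psi(\lambda f)$ is well integrated for every $\lambda$ in (3.2). Then*
$$P\tilde f-9\sqrt{\eta P(\tilde f^2)/N}-8\eta g_{l-1}/N\ \le\ \underline P_{il}f\ \le\ Pf.$$

**Proof.** For $u\ge-1/2$ we have $|\psi(u)|\le1$ and $u-\psi=(1+u)\psi^2$. Consequently,
$$\psi+\tfrac12\psi^2\le u,\qquad\psi-\tfrac12\psi^2\ge u-4u^2,$$
and $\psi-\frac12\psi^2$ is increasing in $u$. The first inequality and (B.2) give the upper bound.

Fix $(x,a)$ and write $S^2=P(\tilde f^2)\le H^2$. The other two facts and (B.2) give, for every admissible $\lambda$,
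$$\underline P_{il}f\ge P\tilde f-4\lambda S^2-\frac{2\eta}{\lambda N}.$$
Let $\lambda^*=\sqrt{\eta/(2N)}/S$, which may be infinite. If $\lambda^*\ge1/(2g_{l-1})$, the largest admissible $\lambda$ loses at most $8\eta g_{l-1}/N$. Otherwise some admissible $\lambda$ lies in $[\lambda^*,2\lambda^*]$, and it loses at most $12\lambda^*S^2\le9S\sqrt{\eta/N}$. ∎

### B.3 Reusing the meshes

New meshes at every sweep would force us to tabulate the expensive part of (3.3) again, at a cost of a factor $H$. Reusing a bank makes its integrands depend on it. The next two lemmas control that dependence.

**Lemma 6.** *Let $B$ be a linear map between Euclidean spaces. Let $\Psi$ be Lipschitz, with $\operatorname{Lip}(\Psi)\|B\|_{\rm HS}\le\Gamma$. The image under $\Psi\circ B$ of a set of diameter at most $\rho$ is a union of at most $(1+16\Gamma)^{64\Gamma^2}$ sets of diameter at most $\rho/2$.*

**Proof.** Rescale so that $\Psi$ is $1$-Lipschitz. At most $64\Gamma^2$ singular values of $B$ exceed $1/8$. The remaining directions contribute at most $\rho/8$ to any distance. In the leading directions, the image lies in a ball of radius $\Gamma\rho$. The volume bound covers that ball by the stated number of balls of radius $\rho/8$. Each resulting piece has diameter at most $\rho/4+\rho/8$. ∎

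**Lemma 7.** *There are $J,\Lambda=\tilde O(1)$ such that, with probability at least $1-\delta/2$, every function $\psi(\lambda\Delta_t^{jl})$ used by Algorithm 1 is well integrated by the mesh applied to it.*

**Proof.** Fix a stage and condition on everything before it. Let $I=O(ML^3)$ count the indices $\iota=(i,l,j,\lambda)$. Put
$$\zeta=\frac{\eta4^{-L}}{12K},\qquad\Gamma=8KI^{3/2}|\mathcal A|^{1/2},\qquad J=\Big\lceil\log_2\frac{16KI4^L}{\zeta}\Big\rceil.$$

*Step 1: one sweep halves diameters.* Fix the meshes. For each $\iota$ with $l>k$, sweep $t$ stores
$$z_{t,\iota}(y)=\lambda^{-1}\psi(\lambda\Delta_t^{jl}(y))$$
at the points $y$ of the corresponding mesh. The vector $z_t$ determines $U_{t+1}$. The same formula produces a ladder from any vector $z$. Use the norm
$$\|z\|^2=\sum_\iota\operatorname{mean}_y z_\iota(y)^2.$$
All entries of $z_t$ lie in $[-2H,2H]$. This box has diameter at most $4H\sqrt I$.

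At a state $x$, the new ladder depends on $z$ only through the numbers $(\hat P_{il}z_\iota)(x,a)$. Each is a linear functional of norm at most $K$. Every rung changes by at most the maximum over $a$ of the sum over $\iota$ of their absolute changes. In particular, every rung is $K\sqrt I$-Lipschitz in $z$, uniformly in $x$.

Let $Bz$ list these functionals for all $(\iota,a)$ at each coordinate $(\iota',y)$ of the next bank, weighted as in that bank's norm. Then $\|B\|_{\rm HS}^2\le I^2|\mathcal A|K^2$. An increment is $2$-Lipschitz in the rungs, and $\psi$ is $4$-Lipschitz on $[-1/2,\infty)$. Hence $z_{t+1}=\Psi(Bz_t)$ with $\operatorname{Lip}(\Psi)\le8\sqrt I$. Lemma 6 applies with the stated $\Gamma$.

*Step 2: a small family independent of the current bank.* Fix a bank, and condition on all meshes outside it. At its first use, its integrands are fixed.

At a later use $t$, the vector $z_{t-1}$ is the image of a point $z_{t-J+1}$ of the box under $J-2$ maps from Step 1. These maps do not involve the fixed bank, and they are the same at every later use. The image of the whole box is a union of at most
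$$n_0=(1+16\Gamma)^{64\Gamma^2J}$$
sets of diameter at most $16H\sqrt I\,2^{-J}$.

Choose one representative from each set. Since $\lambda\le4^L/(8H)$, each actual integrand differs from that of a representative, in the supremum norm, by at most
$$8\lambda\cdot K\sqrt I\cdot16H\sqrt I\,2^{-J}\le\zeta.$$
Thus, for each index, all integrands lie within $\zeta$ of a family of $n_0+1$ functions that is independent of the mesh. For $l\le k$ this holds trivially, because the integrands are fixed before the meshes are drawn.

*Step 3: concentration.* Fix $|F|\le1$ and $(x,a)$. For uniform $y$, the variable $p(y|x,a)F(y)$ has second moment at most $KP(F^2)$ and absolute value at most $K$. On a mesh of size $n$, Bernstein's inequality gives
$$|\hat PF-PF|\le\sqrt{\frac{2K\ell\,P(F^2)}n}+\frac{4K\ell}{3n}\le\tfrac12P(F^2)+\frac{3K\ell}n$$
with probability at least $1-2e^{-\ell}$.

Take a union bound over stages, banks, indices, representatives, actions and a $\zeta$-net of $\mathcal X$. Some $\ell=\tilde O(1)$ makes the total failure probability at most $\delta/2$. None of these counts depends on $\Lambda$.

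Moving both $x$ and $F$ by at most $\zeta$ changes $|\hat PF-PF|-\frac12P(F^2)$ by at most $6K\zeta\le\eta/(2N_{il})$. Therefore $\Lambda=\lceil6K\ell/\eta\rceil$ gives (B.2). ∎

### B.4 Convergence

The remaining arguments are deterministic on the events of Lemmas 4 and 7. We write $\wedge$ for the pointwise minimum.

**Lemma 8.** *Consider sweep $t$ of stage $k$. Suppose $U_t^L\le V^*$ and $0\le W\le V^*$. Let*
$$E\ge\|V^*-W\|_\infty+\max_j|v_j-c_j|,\qquad\sigma=s+\sqrt{HE},$$
*and assume*
$$U_t^l\ge W-\sigma2^{-l}-g_l\qquad(0\le l\le L). \tag{B.3}$$
*Define $W'=\big(r^*+\gamma P^*(U_t^L\wedge W)-g_L\big)_+$. Then $W'\le V^*$, $U_{t+1}^L\le V^*$, and*
$$U_{t+1}^i\ge W'-\tfrac18(\sigma2^{-i}+g_i)\qquad(k<i\le L).$$

**Proof.** Lemma 5, identity (3.1) and $Pv_j=v_j$ give
$$Q^i\le r+\gamma PU_t^L. \tag{B.4}$$
Hence $U_{t+1}^L\le V^*$. The bound $W'\le V^*$ is immediate.

For the lower bound, fix $x$, the action $\pi^*(x)$, and an index $j$ attaining $m(x)$. Write $v=v_j$ and
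$$f_l=\phi_l^v(U_t^l\wedge W),\qquad\tilde\Delta^l=f_l-f_{l-1}.$$
Then $f_0=v$, $f_L\ge U_t^L\wedge W$ and $\tilde\Delta^l\ge-g_{l-1}$.

We first compare increments. The slope of $\phi_l^v$ is zero on $[v-g_l,v]$ and one elsewhere, so it is nonnegative and nondecreasing in $l$. Thus
$$\phi_l^v(U_t^l)-f_l=\int_W^{\max(U_t^l,W)}(\phi_l^v)'(u)\,du$$
is nondecreasing in $l$. Equivalently, $\Delta_t^{jl}\ge\tilde\Delta^l$.

Next we bound second moments. By (B.3), $U_t^l\wedge W$ is within $\sigma2^{-l}$ of some $u\in[W-g_l,W]$. The number $\phi_l^v(u)$ is the projection of $v$ onto an interval of length $g_l$ that contains $W$. Therefore
$$|f_l-W|\le\sigma2^{-l}+\min\{g_l,|W-v|\},$$
and so $4^l(f_l-W)^2\le2\sigma^2+2H|W-v|$. Integrating and using (B.1), we obtain at $x$
$$4^lP^*\big[(f_l-W)^2\big]\le4P^*s^2+2Hm+6HE\le16\sigma^2.$$
The triangle inequality gives $\sqrt{P^*[(\tilde\Delta^l)^2]}\le12\sigma2^{-l}$.

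Now apply Lemma 5, using $N_{il}\ge4^{i-l}$:
$$\underline P_{il}\Delta_t^{jl}\ge P^*\tilde\Delta^l-108\sqrt\eta\,\sigma2^{-i}-32\eta g_i.$$
Since $\sqrt\eta=1/(1000L)$, summing over $l$ yields
$$Q^i(x,\pi^*(x))\ge r^*+\gamma P^*(U_t^L\wedge W)-g_L-\tfrac18(\sigma2^{-i}+g_i).$$
The claim follows because $U_{t+1}^i\ge0$ and $W'\le H$. ∎

**Lemma 9.** *Suppose stage $k$ starts with $\max_j|v_j-c_j|\le\varepsilon_k$ and*
$$0\le V^*-V^l\le s2^{-l}+g_l\qquad(l\le k). \tag{B.5}$$
*Then its outputs satisfy (B.5) for $l=k+1$, and $0\le V^*-\hat V\le\varepsilon_{k+1}$.*

**Proof.** Let $W_0=V^k$, and obtain $W_{t+1}$ from $W_t$ as in Lemma 8. Define
$$b=2^{-L}(Rs-s),\qquad e_t=H\Big(1-\frac1{2H}\Big)^t+\frac{\varepsilon_k}{128},$$
$$E_t=e_t+2\varepsilon_k,\qquad\sigma_t=s+\sqrt{HE_t}.$$
Then $b=\gamma P^*(b+2^{-L}s)$. By (B.1) and $2^{L-k}\ge1024H$, we have $0\le b\le\varepsilon_k/512$.

We show by induction that $V^*-W_t\le b+e_t$ and that the hypotheses of Lemma 8 hold for $(W_t,E_t)$. The first assertion implies the required lower bound on $E_t$. For rungs $l\le k$, condition (B.3) always follows from (B.5). At $t=0$ the other rungs equal $W_0$, and $e_0\ge H$, so both assertions hold.

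Assume they hold at $t$. Since $E_{t+1}\ge E_t/2$, we have $\sigma_{t+1}\ge\sigma_t/8$. Lemma 8 therefore gives (B.3) and the upper bounds at $t+1$. Moreover, (B.3) at time $t$ and rung $L$ gives
$$V^*-W_{t+1}\le\gamma P^*(V^*-W_t+2^{-L}s)+\sqrt{g_LE_t}+2g_L.$$
Because $g_L\le E_t/(1024H)^2$, the right side is at most
$$b+\gamma e_t+\frac{E_t}{512H}\le b+\Big(1-\frac1{2H}\Big)e_t+\frac{\varepsilon_k}{256H}=b+e_{t+1}.$$
This completes the induction.

The choice of $T$ gives $e_T\le5\varepsilon_k/512$. Since $\varepsilon_k\le4\varepsilon_{k+1}$, it follows that $V^*-W_{T+1}\le\varepsilon_{k+1}/16$ and $E_T\le12\varepsilon_{k+1}$. For $i>k$ we also have $g_i\le\varepsilon_{k+1}$. Lemma 8 at $t=T$ then gives
$$V^*-U_{T+1}^i\le\frac{\varepsilon_{k+1}}{16}+\frac18\Big(s2^{-i}+\sqrt{g_iE_T}+g_i\Big)\le\frac18s2^{-i}+\frac58\varepsilon_{k+1}.$$
For $i=k+1$, use $\varepsilon_{k+1}\le s2^{-k-1}+g_{k+1}$. For $i=L$, use $s2^{-L}\le2^{-k}/512\le\varepsilon_{k+1}$. ∎

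### B.5 Proof of Theorem 1

The hypotheses of Lemma 9 hold at $k=0$, because $g_0=H\le\varepsilon_0$. Its conclusions supply the hypotheses for the next stage. This proves the error bound with probability at least $1-\delta$.

For the cost, the stored formula $Q^i$ involves $\sum_l\Lambda N_{il}=\tilde O(4^i)$ mesh points. Evaluating rung $i$ requires one such formula for each rung up to $i$. These costs add, so $V^i$ and $U_t^i$ can be evaluated at cost $\tilde O(4^i)$.

In stage $k$, rung $l$ is needed only at points of meshes whose second index is at least $l$. There are $\tilde O(4^{L-l})$ such points, counting all banks. The work has three parts.

1. Evaluating the fixed rungs $l\le k$ at these points costs $\sum_l\tilde O(4^{L-l}4^l)=\tilde O(4^L)$.
2. For $i>k$, tabulate the first sum in (3.3), for all centres and actions, at the points where rung $i$ is needed. This also costs $\tilde O(4^L)$.
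3. In each sweep, the second sum in (3.3) costs $\tilde O(4^{i-k})$ at each of $\tilde O(4^{L-i})$ points. A sweep therefore costs $\tilde O(4^{L-k})=\tilde O(H^2)$.

There are $\tilde O(H)$ sweeps, and updating the centres costs $\tilde O(4^L)$. So stage $k$ costs $\tilde O(H^24^k+H^3)$.

Since $\Theta\ge H$ and $\varepsilon\le1$, the last stage has $4^k=O(\Theta/\varepsilon^2)$. The total cost is $\tilde O(H^2\Theta/\varepsilon^2)$. Substituting the two values of $\Theta$ finishes the proof. ∎

**Extracting a policy.** Keep all the ladders. By (B.4), the value of any rung at $x$ is either zero or at most $r(x,a)+\gamma(PU)(x,a)$. The action $a$ and the earlier top rung $U$ are identified during its evaluation. Play $a$ and continue from the next state with $U$. Once the value is zero, act arbitrarily. By induction on the order of construction, this policy earns at least the value of the rung it starts from. Starting from $\hat V$, it is $\varepsilon$-optimal.

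## C Proofs of the other results

### C.1 Proof of Theorem 2

Divide $[0,1]$ into $n$ equal cells. On each cell, let $\tau$ be a tent of height one multiplied by an independent Bernoulli$(\alpha)$ bit. As $n\to\infty$, $\int\tau\to\alpha/2$ in probability. In both constructions below, a query reveals at most one bit.

Suppose two choices of $\alpha$ give limiting values of $V^*(0)$ that differ by at least $3\varepsilon$. A correct algorithm then distinguishes them with total variation at least $1/2-o(1)$. By the chain rule and Pinsker's inequality, $q$ queries can do so only if $q\kappa\ge1/2$, where $\kappa$ is the divergence between the two Bernoulli laws. We use
$$\mathrm{KL}(\alpha'\|\alpha)\le\frac{(\alpha'-\alpha)^2}{\alpha(1-\alpha)}.$$

*Stochastic case.* Let $\chi$ equal $1$ on $[0,1/3]$, equal $0$ on $[2/3,1]$, and be linear between. Let $q_0$ and $q_1$ be the tent probability densities on these two intervals. Set
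$$r(x)=\chi(x_1),\qquad p(y|x)=\beta q_0(y_1)+(1-\beta)q_1(y_1),\qquad\beta=\chi(x_1)(1-\tau(y_2)).$$
This problem is stochastic, with $K=18$. The region $x_1\ge2/3$ is absorbing and has value zero, so
$$V^*(0)=\Big(\frac1H+\gamma\int\tau\Big)^{-1}.$$
Take $\alpha=1/(2H)$ or $(1+\theta)/(2H)$, where $\theta=45\varepsilon/H\le1$. The limiting values differ by at least $H\theta/15=3\varepsilon$, and $\kappa\le\theta^2/H$. Hence $q=\Omega(H^3/\varepsilon^2)$.

*Substochastic case.* Set $r=1$ and $p(y|x)=\gamma-\frac14+\tau(y_2)$. Take $\alpha=1/2$ or $1/2-\theta$, where $\theta=72\varepsilon/H^2\le1/H$. The mass of $p$ tends to $\gamma$ or to $\gamma-\theta/2$, so the instance is admissible with probability tending to one. Here $V^*=(1-\gamma\int p)^{-1}$. The limiting values differ by at least $H^2\theta/24=3\varepsilon$, and $\kappa\le4\theta^2$. Hence $q=\Omega(H^4/\varepsilon^2)$. ∎

### C.2 Proof of Theorem 3

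On the grid of side $h$, let $r_h$ be the value of $r$ at the centre of each cell. Let $p_h$ be the positive part of the central value of $p$ minus $Kh/2$. Then $|r-r_h|\le Kh$ and $0\le p-p_h\le Kh$. In particular, the associated kernel $P_h$ is substochastic.

Let $h_0$ be the largest power of two not exceeding $1/(24KH)$. Put $\hat P=P_{h_0}$, $h_k=h_02^{-k}$ and $V_0=0$. To obtain $V_{k+1}$, start at $V_k$ and run $\lceil2H\rceil$ sweeps of value iteration with kernel $\hat P$ and reward
$$r_{h_k}+\gamma(P_{h_k}-\hat P)V_k.$$

We claim that $\|V_k-V^*\|_\infty\le H2^{-k}$. This holds at $k=0$. Assuming it at $k$, we have $\|V_k\|_\infty\le2H$, so the reward above is within $3Kh_kH$ of the exact auxiliary reward. By (2.1), its optimal value $U$ satisfies
$$\|U-V^*\|_\infty\le Kh_0H^22^{-k}+3Kh_kH^2\le\tfrac14H2^{-k}.$$
The sweeps begin within $\frac54H2^{-k}$ of $U$ and multiply this distance by at most $e^{-2}<1/5$. The claim follows for $k+1$.

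Computing the reward costs $O(h_k^{-D})$. A sweep averages over coarse cells, applies the coarse kernel and maximizes on the fine grid. It costs $O(h_0^{-D}+h_k^{-d-d_A})$. Since $H\le h_k^{-d}$, step $k$ costs $O(h_k^{-D}+Hh_0^{-D})$.

It suffices to take $n=\lceil\log_2(H/\varepsilon)\rceil$ steps. Since $nH\le4^n\le2^{nD}$, the total cost is $O((2^n/h_0)^D)=O((H^2/\varepsilon)^D)$. ∎

## D Extended related work

### D.1 Comparison of complexity bounds

| Setting | Classical upper bound | This paper | Lower bound |
|---|---|---|---|
| Randomized, stochastic | $H^9\varepsilon^{-4}$ (Rust) | $\tilde O(H^3\varepsilon^{-2})$ | $H^3\varepsilon^{-2}$ (Theorem 2) |
| Randomized, substochastic | | $\tilde O(H^4\varepsilon^{-2})$ | $H^4\varepsilon^{-2}$ (Theorem 2) |
| Deterministic | $H(H^2/\varepsilon)^D$ (Chow–Tsitsiklis) | $O((H^2/\varepsilon)^D)$ | $(H^2/\varepsilon)^D$ (Chow–Tsitsiklis) |

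Later mesh methods (Szepesvári, 2001; Belomestny et al., 2020) keep the quadratic cost in the mesh size. Applying a fast tabular solver such as that of Jin et al. (2024) to the mesh improves the power of $H$. It still spends order $\varepsilon^{-2}$ at each of order $\varepsilon^{-2}$ states. On a regular grid, that solver comes within logarithmic factors of Theorem 3, but it is randomized, whereas the Chow–Tsitsiklis lower bound concerns deterministic algorithms.

Nested simulation needs no density and so applies to a larger class. Syed and Wang (2023) approach the rate $\varepsilon^{-2}$ for a fixed nesting depth, while a discounted problem needs a depth that grows as $\varepsilon\to0$. Beck et al. (2023) obtain polynomial cost for Bellman equations, with an exponent that depends on the problem's constants. Heinrich (1998) treats linear integral equations.

### D.2 Variance bounds and sample reuse

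The rate $H^3\varepsilon^{-2}$ is also the minimax cost per state-action pair in finite MDPs (Azar et al., 2013). That result uses a bound on total variance. Lemma 4 bounds total absolute deviation, which is what the rounding in Section 3.1 needs, and it relies on the bounded density.

The covering in Lemma 6 is the classical device for proving that attractors have finite dimension (Mallet-Paret, 1976). Controlling adaptive queries through a short description of them follows Dwork et al. (2015). Jin et al. (2025) reuse samples in tabular variance reduction by a different mechanism, adding noise to accurate subproblem solutions.
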